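# Convergence guarantees for Rprop and a sharp threshold for its growth factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Rprop is the adaptive method from which RMSProp and ADAM descend, and it has been in use since 1993. Whether it converges, even on smooth strongly convex objectives, has remained open. We settle this question for its four standard variants. For every fixed shrink factor, Rprop converges on all objectives of condition number $\kappa$ if its growth factor satisfies $\eta_+-1\le c/\sqrt\kappa$. It fails on some such objective if $\eta_+-1\ge C/\sqrt\kappa$.

Below the threshold we prove a running time of $\widetilde O(\kappa/(\eta_+-1))$, with only logarithmic dependence on the dimension and the accuracy. At the standard shrink factor $1/2$ we prove a matching lower bound, so the best safe growth factor gives complexity $\widetilde\Theta(\kappa^{3/2})$. At the default factors, Rprop has a periodic orbit on a six-dimensional quadratic of condition number below $14$.

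## 1 Introduction

A first-order method for $\min_{x\in\mathbb R^d}f(x)$ has to decide how far to move each coordinate. Gradient descent uses $x_{t+1}=x_t-\alpha\nabla f(x_t)$. On a smooth strongly convex objective of condition number $\kappa$ it needs $O(\kappa\log(1/\epsilon))$ steps, and Nesterov's method improves $\kappa$ to $\sqrt\kappa$ [12]. Resilient backpropagation, or Rprop [14, 15], discards the magnitude of the gradient. It keeps a step size $\Delta_i$ for each coordinate and moves by $-\Delta_i\,\mathrm{sign}(\partial_if)$. The step size is multiplied by $\eta_+>1$ when the sign repeats and by $\eta_-<1$ when it changes. The customary values are $\eta_+=1.2$ and $\eta_-=0.5$.

Rprop and its refinements [7] are included in PyTorch and other standard libraries, and RMSProp was introduced as its mini-batch version [16]. The descendants now have an extensive theory, for instance [5, 17]. To our knowledge, the existing guarantees in several dimensions do not cover Rprop itself. The globally convergent scheme of Anastasiadis, Magoulas and Vrahatis [1] alters the step sizes and relies on Wolfe's line-search conditions. Analyses of sign descent [2, 3, 4, 8, 17], several of them motivated by Rprop, use prescribed step sizes or step sizes proportional to a gradient norm. They therefore remove the rule that defines the algorithm.

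Our starting point is an idea of De, Mukherjee and Ullah [5]. In their analysis of stochastic RMSProp, the diagonal scaling is correlated with the gradient it multiplies. They assume that all the gradients the oracle can return at a point lie in one orthant. Each coordinate then contributes a nonnegative term to the descent inequality, however the scaling was produced, and two-sided bounds on the scaling finish the proof.

We apply this coordinatewise argument to two *consecutive* gradients. For a convex objective, a coordinate on which they agree in sign contributes progress and incurs no curvature penalty. Agreement cannot be assumed here. However, Rprop shrinks the step size when it detects a disagreement, and the decrease pays for the penalty. What remains is to compare the rate at which step sizes are replenished with the progress forced by strong convexity. The two balance at $\eta_+-1\asymp\kappa^{-1/2}$.

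**A summary of our contributions.** Write $\theta=\eta_+-1$.

- We give what are, to our knowledge, the first convergence guarantees for unmodified Rprop on smooth strongly convex functions. If $\theta\le c/\sqrt\kappa$, all four variants converge. With a small floor on the step sizes they need $\widetilde O(\kappa/\theta)$ iterations (Theorems 3.1 and 3.2).
- We show that this threshold is sharp up to a constant. For every $\theta\in(0,1]$, each variant fails from its standard initialization on an objective with $\kappa=O(\theta^{-2})$ (Theorem 3.3). Without a cap on the step sizes, the basic variant diverges geometrically on a quadratic (Theorem 3.4).
- At $\eta_-=1/2$ we show that $\Omega(\kappa/\theta)$ iterations can be necessary, already in the plane (Theorem 3.5).

**Remark.** Reducing a step size after a sign change goes back to Kesten [9]. Plakhov and Cruz [13] studied a multiplicative version for one-dimensional stochastic approximation. Cycles were used to refute convergence of the heavy-ball method in [10] and, with a cyclic symmetry like the one we use, in [6].

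## 2 Notations and Pseudocodes

**Definition 1 (Smooth strongly convex objectives).** For differentiable $f:\mathbb R^d\to\mathbb R$, let $D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We call $f$ $L$-smooth and $\mu$-strongly convex if
$$\tfrac\mu2\|y-x\|^2\le D(y,x)\le\tfrac L2\|y-x\|^2\qquad\text{for all }x,y.$$
We write $\kappa=L/\mu$, $x_*$ for the minimizer, and $f_*=f(x_*)$.

Such functions satisfy the standard inequalities [12, Section 2.1]
$$D(y,x)\ge\frac{\|\nabla f(y)-\nabla f(x)\|^2}{2L},\qquad 2\mu(f(x)-f_*)\le\|\nabla f(x)\|^2\le2L(f(x)-f_*).\tag{1}$$

**Definition 2 (The sign function).** As in [5], $\mathrm{sign}(u)=1$ for $u\ge0$ and $\mathrm{sign}(u)=-1$ for $u<0$. It acts on vectors coordinatewise.

Implementations usually set $\mathrm{sign}(0)=0$. The two conventions give the same run unless a partial derivative is exactly zero at an iterate.

**Algorithm 1: Rprop**

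**Input:** a point $x_1$, factors $\eta_-\in(0,1)$ and $\eta_+=1+\theta$, and step sizes $0\le\Delta_{\min}\le\Delta_{\rm init}\le\Delta_{\max}\le\infty$ with $0<\Delta_{\rm init}<\infty$.

**Initialize:** $\Delta_{1,i}=\Delta_{\rm init}$ and stored signs $\hat s_i=0$.

**For** $t=1,2,\dots$:

1. Compute $g_t=\nabla f(x_t)$ and $s_t=\mathrm{sign}(g_t)$.
2. For each coordinate $i$, carry out exactly one of the following.
   - *Growth*, if $\hat s_i=s_{t,i}$: set $\ell_{t,i}=\Delta_{t+1,i}=\min(\eta_+\Delta_{t,i},\Delta_{\max})$.
   - *Neutral step*, if $\hat s_i=0$: set $\ell_{t,i}=\Delta_{t+1,i}=\Delta_{t,i}$ and $\hat s_i=s_{t,i}$.
   - *Cut*, if $\hat s_i=-s_{t,i}$: set $\Delta_{t+1,i}=\max(\eta_-\Delta_{t,i},\Delta_{\min})$, and set $\ell_{t,i}$ and $\hat s_i$ from the table.
3. Set $x_{t+1,i}=x_{t,i}-\ell_{t,i}s_{t,i}$.

| Variant | $\ell_{t,i}$ at a cut | New $\hat s_i$ |
|---|---|---|
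| Rprop$^-$ [14] | $\Delta_{t+1,i}$ | $s_{t,i}$ |
| Rprop$^+$ [15] | $\Delta_{t,i}$, which undoes the previous step | $0$ |
| iRprop$^-$ [7], used in PyTorch | $0$ | $0$ |
| iRprop$^+$ [7] | $\Delta_{t,i}$ if $f(x_t)>f(x_{t-1})$, otherwise $0$ | $0$ |

Throughout, $\theta\in(0,1]$. The letters $c$ and $C$ denote positive constants that depend only on $\eta_-$ and may change from line to line.

## 3 Convergence Guarantees for Rprop and Their Limits

We begin with a running time. The floor $\Delta_{\min}$ limits how long a step size can take to recover after many cuts.

**Theorem 3.1 (Rprop converges below the threshold. Proof in subsection A.1).** Let $f$ be $L$-smooth and $\mu$-strongly convex. Run any of the four variants with $\theta\le c/\sqrt\kappa$ and $\Delta_{\min}>0$. Let $R$ satisfy $\|x_1-x_*\|^2+d\Delta_{\rm init}^2\le R^2\le\Delta_{\max}^2$, and put
$$\Lambda=\log\frac{R}{\theta\Delta_{\min}},\qquad\rho=\frac{c\,\theta}{\kappa\Lambda^3}.$$
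If $d\Delta_{\min}^2\le\rho R^2$, then for every $T\ge1$,
$$f(x_{T+1})-f_*\le\frac{CL\Lambda}{\theta}\left(R^2e^{-\rho T}+\frac{d\Delta_{\min}^2}{\rho}\right).$$

To reach accuracy $\epsilon$, take $\Delta_{\min}/R$ polynomially small in $\epsilon/(LR^2)$, $\theta$, $1/\kappa$ and $1/d$. Every iterate after
$$T=O\left(\frac{\kappa\Lambda^3}{\theta}\log\frac{LR^2\Lambda}{\theta\epsilon}\right)$$
is then $\epsilon$-optimal. At $\theta=c/\sqrt\kappa$ this is $\widetilde O(\kappa^{3/2})$.

Without a floor we get exact convergence for any cap, though we do not obtain a rate.

**Theorem 3.2 (The version with no floor. Proof in subsection A.2).** Let $f$ be $L$-smooth and $\mu$-strongly convex, $\theta\le c/\sqrt\kappa$ and $\Delta_{\min}=0$. For each variant and all $x_1$, $\Delta_{\rm init}$ and $\Delta_{\max}$, we have $x_t\to x_*$.

**Remark.** The first three variants see only signs. Both theorems therefore hold on every sample path for the stochastic oracle of [5], whose component gradients share their signs.

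The restriction on $\theta$ is necessary.

**Theorem 3.3 (Rprop fails above the threshold. Proof in subsection A.3).** Fix a variant, $\eta_-$, $\theta$ and $\Delta_{\rm init}\le\Delta_{\max}<\infty$. There are a $C^\infty$ strongly convex $f$, with $L=5$ and $\kappa\le C/\theta^2$, and a point $x_1$ such that Algorithm 1 with $\Delta_{\min}=0$ satisfies
$$f(x_t)-f_*\ge\Delta_{\max}^2/4\qquad\text{for all large }t.$$
For Rprop$^-$, Rprop$^+$ and iRprop$^-$, the same $f$ gives this conclusion for an open set of starting points and for every $\Delta_{\min}\le\min(\Delta_{\rm init},\theta\eta_-^3\Delta_{\max}/2)$.

Removing the cap need not help.

**Theorem 3.4 (The version with no cap. Proof in subsection A.4).** Fix $\eta_-$, $\theta$ and $\Delta_{\rm init}$. Let $\Delta_{\max}=\infty$ and $\Delta_{\min}\le\eta_-\Delta_{\rm init}/2$. There are a positive definite quadratic with $\kappa\le C/\theta^2$ and a point $x_1$ from which the iterates of Rprop$^-$ diverge geometrically. At the default factors the dimension is five.

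Finally, the rate in Theorem 3.1 is tight up to logarithms.

**Theorem 3.5 (A matching lower bound. Proof in subsection A.5).** Let $\eta_-=1/2$, $\theta\le10^{-3}$, $\kappa\ge5000$, $\Delta_{\min}\le\Delta_{\rm init}/5$ and $\Delta_{\max}\ge51\Delta_{\rm init}$. For each variant there are a quadratic on $\mathbb R^2$ with condition number at most $\kappa$ and a point $x_1\ne x_*$ such that
$$f(x_t)-f_*\ge\tfrac14\big(f(x_1)-f_*\big)\qquad\text{for all }t\le\frac{\kappa}{800\,\theta}.$$

**Remark.** Take $\eta_-=1/2$ and $\kappa$ large. By Theorem 3.3, a growth factor that is safe for all objectives of condition number $\kappa$ has $\theta=O(\kappa^{-1/2})$. By Theorem 3.5 it then needs $\Omega(\kappa^{3/2})$ iterations, and Theorem 3.1 attains this up to logarithms. The corresponding exponents are $1$ for gradient descent and $1/2$ for Nesterov's method.

## 4 A Cycle at the Default Factors

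The mechanism behind Theorem 3.3 can be checked by hand. Take iRprop$^-$ with $\eta_+=1.2$ and $\eta_-=0.5$, and measure lengths in units of $\Delta_{\max}$. Let
$$f(x)=\tfrac12\sum_{i=1}^5(x_{i+1}-x_i)^2+\tfrac12(x_1+x_6)^2,$$
where subscripts denote coordinates. Its condition number is $7+4\sqrt3<14$. The table shows one exact iteration.

| Coordinate | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Position | −1.842 | −1.842 | −1.342 | −0.742 | −0.022 | 0.842 |
| Step size | 1 | 0.5 | 0.5 | 0.6 | 0.72 | 0.864 |
| Stored sign | + | 0 | − | − | − | − |
| Gradient | −1 | −0.5 | −0.1 | −0.12 | −0.144 | −0.136 |
| Move | 0 | 0.5 | 0.6 | 0.72 | 0.864 | 1 |
| New position | −1.842 | −1.342 | −0.742 | −0.022 | 0.842 | 1.842 |

The new state is the old one shifted one place to the left, with a sign reversal at the wrap-around. The objective is invariant under this shift. Hence its value never changes, and the orbit has period $12$.

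## 5 Conclusion

On smooth strongly convex objectives, the convergence of Rprop is governed by $(\eta_+-1)\sqrt\kappa$. When this quantity is small, the algorithm's own cuts pay for every sign disagreement. When it is large, the growth rule can sustain a wave that travels through the coordinates forever.

We have not optimized constants or logarithms. We also leave open the rate when $\Delta_{\min}=0$, and whether letting $\eta_-$ depend on $\kappa$ can improve the exponent $3/2$.

# Appendix

## A Proofs of the guarantees and the lower bounds

### A.1 Proving convergence with a rate (Proof of Theorem 3.1)

Put $F_t=f(x_t)-f_*$, $h_t=g_{t+1}-g_t$ and $h_0=0$. Define
$$P_t=\sum_i\Delta_{t,i}|g_{t,i}|,\qquad K_t=\sum_i\Delta_{t,i}^2,\qquad Z_t=\sum_{i\text{ cut at time }t}\Delta_{t,i}^2.$$
The first lemma is the coordinatewise sign argument. Only coordinates that are cut incur a penalty.

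**Lemma A.1.** For every variant and every $t\ge1$,
$$F_t-F_{t+1}\ge P_{t+1}-16L(Z_t+Z_{t+1})+\frac{3\|h_t\|^2-\|h_{t-1}\|^2}{8L}.\tag{2}$$

*Proof.* Applying (1) to $D(x_t,x_{t+1})$ gives
$$F_t-F_{t+1}\ge\sum_i\ell_{t,i}s_{t,i}g_{t+1,i}+\frac{\|h_t\|^2}{2L}.$$
If $i$ is cut at neither $t$ nor $t+1$, then $s_{t+1,i}=s_{t,i}$ and $\ell_{t,i}=\Delta_{t+1,i}$. Its term equals $\Delta_{t+1,i}|g_{t+1,i}|$.

For any other $i$, put $b_i=\Delta_{t,i}$ if $i$ is cut at time $t$, and $b_i=\Delta_{t+1,i}$ otherwise. Then $\ell_{t,i}\le b_i$, $\Delta_{t+1,i}\le b_i$ and $\sum b_i^2\le Z_t+Z_{t+1}$. A cut requires a sign change, so $|g_{t+1,i}|\le|h_{t,i}|+|h_{t-1,i}|$. The term of $i$ therefore falls short of $\Delta_{t+1,i}|g_{t+1,i}|$ by at most
$$2b_i\big(|h_{t,i}|+|h_{t-1,i}|\big)\le16Lb_i^2+\frac{h_{t,i}^2+h_{t-1,i}^2}{8L}.$$
Summing over $i$ gives (2). ∎

Our bounds will not depend on the cap. A sufficiently large finite cap leaves any given finite part of an uncapped run unchanged, so we may assume $\Delta_{\max}<\infty$. The iterates then grow at most linearly, and all the series below converge.

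Fix integers $T\ge1$ and $W\ge1/\theta$, and a number $\rho\in[0,1/W]$. Define
$$w_t=\begin{cases}e^{-\rho(T-t)},&t\le T,\\ e^{-(t-T)/W},&t\ge T,\end{cases}\qquad\mathcal S[X_t]=\sum_{t\ge1}w_tX_t.$$
Weights at most $W$ steps apart differ by a factor of at most $e$. In particular,
$$\mathcal S[X_{t+j}]\le e\,\mathcal S[X_t]\qquad\text{for }X\ge0\text{ and }0\le j\le W.\tag{3}$$
Let $R^2\ge\|x_1-x_*\|^2+d\Delta_{\rm init}^2$, so that $F_1$, $P_1$ and $LK_1$ are at most $LR^2$. Set
$$F^-=\sum_{t\le T}w_tF_t,\qquad F^+=\sum_{t>T}w_tF_t,$$
$$U=\mathcal S[P_t]+\frac{F^+}W,\qquad B=L\big(w_1R^2+d\Delta_{\min}^2\mathcal S[1]\big).$$

**Lemma A.2.** For every integer $1\le k\le1/\theta$,
$$\mathcal S[D(x_{t+k},x_t)]\le3kU.\tag{4}$$
If $\theta\le c/\sqrt\kappa$, then also
$$U+L\,\mathcal S[Z_t]\le C(B+\rho F^-).\tag{5}$$

*Proof.* For $0\le j<k$ we have $\ell_{t+j,i}\le\eta_+^k\Delta_{t,i}\le e\Delta_{t,i}$. Hence
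$$D(x_{t+k},x_t)\le F_{t+k}-F_t+ekP_t.$$
For $t>k$, the difference $w_{t-k}-w_t$ is nonpositive if $t\le T$, and is at most $(e^{k/W}-1)w_t\le2kw_t/W$ if $t>T$. Thus $\mathcal S[F_{t+k}-F_t]\le2kF^+/W$, which proves (4).

We prove (5) by combining three estimates.

*Progress is bounded by cuts.* Summation by parts gives
$$\mathcal S[F_t-F_{t+1}]=w_1F_1+\sum_{t\ge2}(w_t-w_{t-1})F_t\le w_1F_1+\rho F^--\frac{F^+}W.$$
Apply $\mathcal S$ to (2). The last term of (2) has nonnegative weighted sum because $w_{t+1}\le3w_t$. Also $\mathcal S[P_t]\le w_1P_1+e\,\mathcal S[P_{t+1}]$. With (3) we obtain
$$U\le C\big(B+\rho F^-+L\,\mathcal S[Z_t]\big).\tag{6}$$

*Cuts are bounded by growth.* At a cut, $\Delta_{t+1,i}^2\le\eta_-^2\Delta_{t,i}^2+\Delta_{\min}^2$. Otherwise $\Delta_{t+1,i}^2\le(1+3\theta)\Delta_{t,i}^2$. So
$$(1-\eta_-^2)Z_t\le K_t-K_{t+1}+3\theta K_t+d\Delta_{\min}^2.$$
Since $\mathcal S[K_t-K_{t+1}]\le w_1K_1+\rho\,\mathcal S[K_t]$ and $\rho\le\theta$, this gives
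$$(1-\eta_-^2)\,\mathcal S[Z_t]\le4\theta\,\mathcal S[K_t]+B/L.\tag{7}$$

*Step sizes are bounded by progress.* Suppose $i$ is not cut at any of the times $t,\dots,t+k-1$. It then makes $k$ moves in one direction, each of length at least $\Delta_{t,i}$. If it is cut, its step size just before the first such cut is at least $\Delta_{t,i}$. Therefore
$$K_t\le\frac{\|x_{t+k}-x_t\|^2}{k^2}+\sum_{j=0}^{k-1}Z_{t+j}.$$
Strong convexity, (4) and (3) now give
$$\mathcal S[K_t]\le\frac{6U}{\mu k}+ek\,\mathcal S[Z_t].\tag{8}$$

Choose $k=\lfloor(1-\eta_-^2)/(24\theta)\rfloor$. For small $c$ we have $k\ge(1-\eta_-^2)/(48\theta)$, and always $4e\theta k\le(1-\eta_-^2)/2$. Substituting (8) into (7) yields
$$L\,\mathcal S[Z_t]\le C(\theta^2\kappa\,U+B).$$
Insert this into (6). When $\theta^2\kappa$ is small enough, the multiple of $U$ on the right is absorbed on the left, and (5) follows. ∎

*Proof of Theorem 3.1.* For small $c$ we have $\Lambda\ge\log(1/\theta)\ge1$. Let $W$ be the power of two in $[4\Lambda/\theta,8\Lambda/\theta)$ and let $\rho$ be as in the theorem. Then $\rho\le1/W$ and $\mathcal S[1]\le C/\rho$, so
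$$B\le CL\left(R^2e^{-\rho T}+\frac{d\Delta_{\min}^2}\rho\right)\le CLR^2.\tag{9}$$
We argue by induction on $T$, with the hypothesis that $\|g_t\|\le LWR$ for all $t\le T$. It holds at $T=1$.

**The gradient over a window.** Let $M_{t,i}=\max_{0\le j\le W}|g_{t+j,i}-g_{t,i}|$. If the sign of coordinate $i$ changes within $[t,t+W]$, then $|g_{t,i}|\le M_{t,i}$. Otherwise the iterations $t+2,\dots,t+W-1$ are growth steps for $i$, and
$$\Delta_{t+W,i}\ge\min\big(\eta_+^{W-2}\Delta_{\min},\Delta_{\max}\big)\ge R.$$
Here we used $(W-2)\log\eta_+\ge W\theta/4\ge\Lambda$. In both cases,
$$|g_{t,i}|\le M_{t,i}+\Delta_{t+W,i}|g_{t+W,i}|/R.$$
Multiplying by $|g_{t,i}|$ and summing gives $\|g_t\|^2\le\|g_t\|\|M_t\|+\|g_t\|P_{t+W}/R$. For $t\le T$, the induction hypothesis and (1) imply
$$2\mu F_t\le\|g_t\|^2\le\|M_t\|^2+2LWP_{t+W}.\tag{10}$$

**Upper bound on $M_t$.** Different coordinates can change sign at different times. To avoid a factor of $d$, we use the dyadic argument of Rademacher and Menshov [11].

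Put $a_k=\mathcal S[\|g_{t+k}-g_t\|^2]^{1/2}$, and let $k_0$ be the largest power of two not exceeding $1/\theta$. By (1) and (4), $a_k^2\le6LkU$ for $k\le k_0$. For a power of two $k\in(k_0,W]$, the triangle inequality and (3) give $a_k\le\sqrt e\,(k/k_0)a_{k_0}$.

Every interval $[0,j]$ with $j\le W$ splits into aligned dyadic intervals, at most one of each length. Hence
$$M_{t,i}\le\sum_{k=1,2,4,\dots,W}\Bigg(\sum_{m=0}^{W/k-1}\big(g_{t+(m+1)k,i}-g_{t+mk,i}\big)^2\Bigg)^{1/2}.$$
By Minkowski's inequality and (3),
$$\mathcal S[\|M_t\|^2]^{1/2}\le\sum_{k=1,2,4,\dots,W}\sqrt{\frac{eW}k}\,a_k\le C\sqrt{LWU}\Big(1+\log k_0+\sqrt{W/k_0}\Big)\le C\Lambda\sqrt{LWU}.$$
The last step uses $\log k_0\le\Lambda$ and $W/k_0\le16\Lambda$.

**Closing the induction.** Sum (10) over $t\le T$ with weights $w_t$. This gives
$$F^-\le C\kappa W\Lambda^2U\le\frac{C\kappa\Lambda^3}{\theta}\,U.$$
If the constant in the definition of $\rho$ is small enough, the term $\rho F^-$ in (5) can be absorbed. Thus $U\le CB$ and
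$$F_{T+1}\le eF^+\le eWU\le CWB.$$
Together with (9), this is the claimed bound. It also gives $\|g_{T+1}\|^2\le2LF_{T+1}\le CWL^2R^2$. This is at most $(LWR)^2$, because $W\ge1/\theta\ge1/c$ and $c$ is small. The induction is complete. ∎

### A.2 Proving convergence with no floor (Proof of Theorem 3.2)

Apply Lemma A.2 with $\rho=0$ and $W=\lceil1/\theta\rceil$. That lemma does not require $R\le\Delta_{\max}$. Here $B=LR^2$ for every $T$, so
$$\sum_t(P_t+LZ_t)<\infty.$$
Summing (2) shows that $\sum_t\|h_t\|^2<\infty$. By (2) again, the positive increments of $F_t$ are summable. Hence $F_t$ converges and the iterates are bounded.

Let $\bar x$ be a limit point and put $I=\{i:\partial_if(\bar x)\ne0\}$. For all small $r>0$ there is $\gamma>0$ such that $|\partial_if|\ge\gamma$, for all $i\in I$, on the ball of radius $r$ about $\bar x$.

Suppose the iterates leave this ball infinitely often. Choose times $a_n\to\infty$ with $x_{a_n}\to\bar x$, and let $b_n$ be the first exit time after $a_n$. Since $\ell_{t,i}\le2\Delta_{t,i}$,
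$$\sum_{i\in I}|x_{b_n,i}-x_{a_n,i}|\le\frac2\gamma\sum_{t\ge a_n}P_t\longrightarrow0.$$
Thus $\langle\nabla f(\bar x),x_{b_n}-\bar x\rangle\to0$. Strong convexity gives $\liminf f(x_{b_n})\ge f(\bar x)+\mu r^2/2$, which contradicts $f(x_t)\to f(\bar x)$. Therefore $x_t\to\bar x$.

A coordinate in $I$ would eventually have constant sign and positive nondecreasing step lengths. This is incompatible with convergence. So $I$ is empty and $\bar x=x_*$. ∎

### A.3 Proving failure above the threshold (Proof of Theorem 3.3)

By scaling we may take $\Delta_{\max}=1$. We first construct a periodic orbit on a quadratic. We then steer Algorithm 1 onto it from the standard initialization.

**Travelling waves.** For $n\ge2$ and $\nu\ge0$, define a symmetric $n\times n$ matrix by
$$(Az)_i=(2+\nu)z_i-z_{i-1}-z_{i+1},\qquad z_0=-z_n,\quad z_{n+1}=-z_1.\tag{11}$$
Its eigenvalues are $2+\nu-2\cos((2j-1)\pi/n)$ for $1\le j\le n$. They lie in $[\lambda,4+\nu]$, where $\lambda=\nu+4/n^2$.

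Given moves $v_0,\dots,v_{n-1}$ with sum $V$, extend them by $v_{j+n}=-v_j$. Define positions by $\phi_0=-V/2$ and $\phi_{j+1}=\phi_j+v_j$, so that $\phi_{j+n}=-\phi_j$. The wave $z_{t,i}=\phi_{t+i}$ satisfies
$$(Az_t)_i=\psi_{t+i},\qquad\text{where }\psi_j=v_{j-1}-v_j+\nu\phi_j.$$
It is an orbit of Rprop on $\frac12z^\top Az$ provided that the one-coordinate rule, fed the signs of $(\psi_j)$, produces the moves $(v_j)$. We arrange this with every $\psi_j\ne0$.

*Rprop$^-$.* Take $\nu=0$. Let the moves be the strictly increasing list $\eta_-,\eta_-\eta_+,\eta_-\eta_+^2,\dots,1$, where the first term to reach $1$ is clipped to $1$. Since $v_{-1}=-1$, all of $\psi_0,\dots,\psi_{n-1}$ are negative and the preceding $n$ values are positive. The rule therefore makes one cut and then grows the step size up to $1$, as required. Here $n\le C/\theta$.

*iRprop$^-$.* Put the move $0$ in front of the same list. Again $\psi_0,\dots,\psi_{n-1}<0$. The rule makes a cut, a neutral step and then growth steps, as required.

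*Rprop$^+$.* We describe a half-period as a list of forward steps. Each is either *kept*, in which case a growth step follows, or *undone* by a cut, in which case a neutral step follows. There are three phases.

1. Take and keep all the steps $a,a\eta_+,a\eta_+^2,\dots$ that are smaller than $1$. The number $a$ is fixed in phase 3. Their sum satisfies $V_1<\eta_+/\theta\le2/\theta$.
2. Start with a step of length $1$. Keep a step of length $u$ if $\eta_+u\le1$. Otherwise undo it and continue forward with length $\eta_-u$. All these lengths lie in $[\eta_-/2,1]$, and only finitely many steps can be undone in succession. Stop as soon as the kept steps total $V_2\ge2/\theta$. Let $u_0\in[\eta_-/2,1]$ be the length of the next growth step.
3. Take and undo the steps $u_j=\eta_-^ju_0$ for $j=0,\dots,m$, where $m$ is the least index with $u_m<\theta\eta_-/2$. Set $a=\eta_-u_m$. The mirrored half-period begins with the neutral step $-a$.

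Phases 2 and 3 do not depend on $a$, so the definition is not circular. We have $2/\theta\le V=V_1+V_2\le5/\theta$ and $u_m\ge\theta\eta_-^2/2$. Take
$$\nu=2u_m/V\in[\theta^2\eta_-^2/5,\ 1/2].$$
Then $\nu\phi_j\ge-u_m$ throughout the half-period, and $\nu\phi_j\le u_m$ at the start of every forward step. We need $\psi_j<0$ at forward steps and $\psi_j>0$ at cuts.

- At the first step, $\psi_0=u_m-a-u_m<0$.
- At the other steps of phase 1 and the first step of phase 2, we have $v_j>v_{j-1}$ and $\phi_j\le V_1-V/2<0$. So $\psi_j<0$.
- Later growth steps are unclipped, so $\psi_j\le-\theta\eta_-/2+u_m<0$.
- At a cut that undoes a step $u\ge u_m$, we have $\psi_j\ge2u-u_m>0$.
- At a forward neutral step after such a cut, $\psi_j\le-(1+\eta_-)u+u_m<0$.

In all three cases $c\theta^2\le\lambda\le2$, and every step size is at least $\theta\eta_-^3/2$. So the floor has no effect on the wave. Moreover,
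$$\tfrac12z_t^\top Az_t=\tfrac12\sum_{j=0}^{n-1}(v_j^2+\nu\phi_j^2)\ge\tfrac12,\tag{12}$$
and this value does not depend on $t$.

**Reaching the wave.** The internal state of a coordinate is the pair $(\Delta,\hat s)$. Repeating the sign $-1$ takes the initial state to $(1,-1)$ and keeps it there. Each wave passes through $(1,-1)$, so all its other internal states can be reached in fewer than $2n$ further steps.

Consequently there are $T_0$ and sign vectors $\sigma_1,\dots,\sigma_{T_0}$ that put every coordinate in the internal state the wave requires at time $T_0+1$. Choose $z'_1$ so that the resulting positions $z'_1,z'_2,\dots$ arrive at $z'_{T_0+1}=z_{T_0+1}$.

We produce these signs with extra coordinates that act as a clock. Let $Y_1>Y_2>\cdots$ be the positions of a coordinate that always receives the sign $+1$. Its step size is $1$ by time $T_0+1$. Choose $Y_1\in[T_0+4,T_0+5)$ so that this sequence passes through $1/(1+\eta_-)$. Then $Y_{T_0+1}\ge4$.

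Let $p:\mathbb R\to\mathbb R^n$ be smooth and compactly supported in $(Y_{T_0+1},\infty)$, with $p(Y_t)=\sigma_t-Az'_t$ for $t\le T_0$. For $y\in\mathbb R^N$ with mean $\bar y$, define
$$f(z,y)=\tfrac12z^\top Az+\|y\|^2+Q(z,y),\qquad Q(z,y)=\sum_{i=1}^np_i(\bar y)\,H\sin(z_i/H).$$
With $p$ fixed, the $zz$, $zy$ and $yy$ blocks of $\nabla^2Q$ have operator norms $O(1/H)$, $O(1/\sqrt N)$ and $O(H/N)$, uniformly in $(z,y)$. Also $\partial_{y_j}Q=O(H/N)$ uniformly, and $\partial_{z_i}Q=p_i(\bar y)\cos(z_i/H)$. Taking first $H$ and then $N$ large ensures the following.

- The spectrum of $\nabla^2f$ lies in $[\lambda/2,5]$ everywhere. Thus $\kappa\le C/\theta^2$.
- Whenever $|y_j|\ge1$, the derivative $\partial_{y_j}f$ has the sign of $y_j$.
- For $t\le T_0$, the vector $\nabla_zf(z'_t,Y_t\mathbf 1)$ has nonzero entries with signs $\sigma_t$.

Start from $x_1=(z'_1,Y_1\mathbf 1)$. The first $T_0$ iterations follow the prescribed signs. Each clock coordinate then keeps decreasing until it falls below $1$. After that it stays in $[-2,2]$, because moves have length at most $1$ and never point uphill. So $Q$ vanishes near every iterate with $t>T_0$, and $z$ follows the wave forever. Since $f_*\le f(0,0)=0$, (12) gives $f(x_t)-f_*\ge1/2$.

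The moves of $z$ are determined by finitely many strict inequalities. A small perturbation of $x_1$ preserves them and only translates the trajectory of $z$ by a small fixed vector. This gives the bound $1/4$ on an open set of starting points.

**The variant iRprop$^+$.** Use the example for iRprop$^-$ with $\Delta_{\min}=0$. We show that $f(x_t)$ never increases, so that the two variants have the same run.

For $t\le T_0$, the decrease $N(Y_t^2-Y_{t+1}^2)$ dominates all other changes when $N$ is large. Afterwards (12) is constant and $Q=0$. The clock decreases to $1/(1+\eta_-)$ and then visits the points $(-\eta_-)^j/(1+\eta_-)$, $j=1,2,\dots$, pausing once at each. Thus $\|y\|^2$ never increases. ∎

### A.4 Proving divergence with no cap (Proof of Theorem 3.4)

Let $k\ge1$ be the least integer with $\beta=\eta_-\eta_+^k>1$. Put $n=k+1$ and $r=\beta^{1/n}$. We have $\beta\le\eta_+$, strictly when $k=1$, and therefore $r^2<\eta_+$.

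Define $v_j=\eta_-\eta_+^j$ for $0\le j\le k$, and extend by $v_{j+n}=-\beta v_j$. Every ratio $v_j/v_{j-1}$ is $\eta_+$ or $-\eta_-$. Set
$$\phi_0=-\frac{v_0+\dots+v_k}{1+\beta},\qquad\phi_{j+1}=\phi_j+v_j,\qquad z_{t,i}=r^{-i}\phi_{t+i}.$$
Then $\phi_{j+n}=-\beta\phi_j$, so $z_t$ satisfies the boundary conventions in (11). With $2+\nu=r+1/r$,
$$(Az_t)_i=r^{-i}\big(r\,v_{t+i-1}-v_{t+i}/r\big).$$
For both possible ratios, this has the sign opposite to $v_{t+i}$. Hence $z_t$ is an orbit of Rprop$^-$, and $z_{t+n}=-\beta z_t\ne0$.

The sequence $r^{-j}|v_j|$ is periodic with values in $[\eta_-,2]$. We can therefore rescale the coordinates, by factors whose ratios are at most $2/\eta_-$, so that all moves at time $1$ have length $\Delta_{\rm init}$. A positive diagonal change of variables preserves the signs of the partial derivatives. The rescaled orbit is thus a run of Algorithm 1, and its step sizes never fall below $\eta_-\Delta_{\rm init}/2$.

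The rescaled quadratic has condition number at most $(2/\eta_-)^2(4+\nu)n^2/4\le C/\theta^2$. At the default factors, $k=4$ and $n=5$. ∎

### A.5 Proving the lower bound on the running time (Proof of Theorem 3.5)

Let $q=2\eta_+$ for Rprop$^-$ and $q=\sqrt2\,\eta_+$ for the other variants. By scaling, take $\Delta_{\rm init}=q$. Let $X_1$ be the first coordinate, and let $X_2$ be the second coordinate divided by $q$. With $\zeta=5/\kappa\le10^{-3}$, define
$$f=\tfrac12(X_1-X_2)^2+\tfrac\zeta2\Sigma^2,\qquad\Sigma=X_1+X_2.$$
In the original coordinates the condition number is at most $q^2/\zeta\le\kappa$.

We measure all steps in the $X$ coordinates, where the initial step sizes are $q$ and $1$. The partial derivatives $G_1,G_2$ satisfy $G_1+G_2=2\zeta\Sigma$. Start at $X_1=X_2$ with $\Sigma=\Sigma_1=1/(\theta\zeta)$. We follow the run while $\Sigma\ge\Sigma_1/2$. We ignore clipping for now and check at the end that it does not occur.

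**Crossings.** Call a maximal block of iterations in which both signs are $+1$ a *crossing*. We prove the following by induction on $k$.

- In the $k$-th crossing, one coordinate, the follower, takes the steps $\delta_k,\eta_+\delta_k,\eta_+^2\delta_k,\dots$, where $\delta_k\in[1/2,20]$.
- The other coordinate, the leader, takes steps $q$ times as long.
- The leader's partial derivative at the start of the crossing is a number $G\in[0.9/\theta,2/\theta]$.

For $k=1$ these hold with $\delta_1=1$ and $G=1/\theta$.

An iteration with follower step $\delta$ increases the follower's derivative. It decreases the leader's derivative by $\gamma\delta$, where
$$\gamma=q-1+\zeta(q+1)\in[0.4,1.1].$$
Let $\delta'$ be the follower's last step in the crossing and $E$ its total displacement. Then $\gamma(E-\delta')\le G<\gamma E$. Summing the geometric series gives
$$\delta'=\delta_k+\theta(E-\delta')\le\delta_k+5,\qquad\eta_+\delta'=\delta_k+\theta E\ge\delta_k+0.8.\tag{13}$$

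**Between crossings.** After the crossing, the leader's derivative lies in $[-\gamma\delta',0)$. The leader is cut and moves back by some $\ell\in[0,q\delta']$, while the follower advances by $\eta_+\delta'$. The leader undoes at most its last step, so $\Sigma$ never exceeds $\Sigma_1$.

The leader's derivative rises by $(1+\zeta)\ell+(1-\zeta)\eta_+\delta'$, which is at most $3.1\delta'$. It also exceeds $\gamma\delta'$: for Rprop$^-$ we have $\ell=\eta_+\delta'$, and for the other variants $\gamma<0.5$. Since $\delta'\le25$, the old leader's derivative now lies in $(0,78]$. The other derivative lies in $[1/\theta-78,\,2/\theta]\subset[0.9/\theta,2/\theta]$. A new crossing therefore begins.

In its first iteration the old follower steps by $\eta_+^2\delta'$. Under Rprop$^-$, the old leader is cut again and steps by $q\delta'/4$. Under the other variants it takes a neutral step of length $q\delta'/2$. By the choice of $q$, its step equals $\eta_+^2\delta'/q$ in both cases.

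The roles are thus exchanged, and $\delta_{k+1}=\eta_+^2\delta'/q$. By (13),
$$\tfrac12\le\tfrac12(\delta_k+0.8)\le\delta_{k+1}\le0.71(\delta_k+5)\le20.$$
This completes the induction.

**Counting iterations.** In the original coordinates all step sizes lie in $[1/2,51q]\subset[\Delta_{\rm init}/5,51\Delta_{\rm init}]$, so clipping has no effect. Each iteration lowers $\Sigma$ by at most $25(q+1)\le76$. Since $\Sigma_1/2=\kappa/(10\theta)$, we have $\Sigma\ge\Sigma_1/2$ for all $t\le\kappa/(800\theta)$. At those times,
$$f(x_t)\ge\frac{\zeta\Sigma_1^2}8=\frac{f(x_1)}4,$$
and $f_*=0$. ∎
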